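# On the Stability of Sparse Convolutions via Finite Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the reverse Young inequality of Walk, Jung and Pfander for sparse sequences on torsion-free discrete Abelian groups. If $x$ has at most $s$ and $y$ at most $f$ non-zero entries, then $\|x*y\|_2\ge f^{-3/2}(sf)^{1-f}\|x\|_2\|y\|_1$. This improves the original constant, and the power of $s$ is optimal for every $f$. The proof removes one entry of $y$ at a time by a finite difference. Its analytic inputs are Parseval's identity and the bound on the number of roots of a polynomial. A separate pigeonhole argument shows that the optimal constant is attained in the dimension originally stated.

## I. Introduction

How much cancellation a product can show is a question common to Fourier analysis, number theory and signal processing. For sequences with few non-zero entries on a torsion-free Abelian group $G$, it was answered by Walk, Jung and Pfander [15], following [14]. Their stability theorem states that

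$$\|x*y\|_2\ \ge\ \alpha(s,f)\,\|x\|_2\|y\|_1\qquad\text{if } |\operatorname{supp}x|\le s,\quad|\operatorname{supp}y|\le f,\tag{1}$$

where $\alpha(s,f)>0$ depends only on $s$ and $f$. Unlike the classical reverse Young inequality [3], this requires no positivity. Torsion has to be excluded, since an element $g\neq0$ of order $N$ gives $(\delta_0-\delta_g)*\sum_{k=0}^{N-1}\delta_{kg}=0$.

The proof in [15] first moves the supports into a bounded interval, using a compression theorem of Grynkiewicz [9] and an estimate of the Freiman dimension. An explicit constant is then extracted from Bernstein's inequality and singular values of Vandermonde matrices. For $s=f$ it has size $\exp(-\Theta(s^3\log s))$.

One can also deduce (1) from any of three known results on polynomials with few terms.

- The Mahler measure bounds of Dobrowolski and Smyth [5] and Akhtari and Vaaler [1] apply because the Mahler measure is multiplicative. The latter bound gives $\alpha(s,f)\ge2^{2-s-f}$. Both rest on Jensen's formula and Mahler's inequality for the derivative [11].
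- Nazarov's form of Turán's lemma [12], see also [6], rests on a weak-type estimate for the logarithmic derivative.
- Lawton's estimate for the set where a monic polynomial is small [10], in the general form due to Dobrowolski [4], rests on a joint analysis of the polynomial and its derivative on subarcs.

Each of these proofs removes an extreme frequency by differentiation, and its main work is to compare the derivative with the polynomial.

Our observation is that a finite difference reduces this comparison to the triangle inequality. The largest frequency bounds the number of arcs on which the polynomial is small. The same frequency can be removed by a difference whose step is inversely proportional to it, so it cancels from the estimate. This gives a short proof of Lemma 1 below, which up to its constant is the Lawton–Dobrowolski estimate. No compression, Mahler measure, derivative or weak-type inequality is needed.

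The ingredients are classical. Eliminating frequencies by shifts goes back to Prony and to Turán [13], intersections of a set with its small translates are used in [12], and arcs of sublevel sets are counted in [10] and [7]. Our contribution is their combination into a simpler proof. We do not claim the best constant: the routes through [1] and [12] give better ones when $s$ and $f$ are large and comparable.

Section III contains the whole proof of (1), stated as Theorem 1. Section IV is independent of it and recovers the finite-dimensional formula of [15] for the optimal constant. Section V shows that our power of $s$ is sharp. The Appendix checks our constants against those of [15].

## II. Notation

Throughout, $G$ is a torsion-free discrete Abelian group and $s,f$ are positive integers. Let $\Sigma_k(G)$ be the set of $x:G\to\mathbb C$ with at most $k$ non-zero values, and let $\delta_g$ be the unit mass at $g$. We put $[n]=\{0,\dots,n-1\}$ and $\Sigma_k=\Sigma_k(\mathbb Z)$, and we write $\Sigma_k^n$ for the members of $\Sigma_k$ supported in $[n]$. With $(x*y)(g)=\sum_h x(h)y(g-h)$, we define

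$$\alpha(s,f):=\inf\{\|x*y\|_2:\ x\in\Sigma_s,\ y\in\Sigma_f,\ \|x\|_2=\|y\|_1=1\}.$$

Let $\mu$ be the Lebesgue probability measure on $\mathbb T=\mathbb R/\mathbb Z$ and let $e(t)=e^{-2\pi it}$. For a finitely supported sequence on $\mathbb Z$ we set $\hat x(\omega)=\sum_kx(k)e(k\omega)$. Then $\widehat{x*y}=\hat x\hat y$, and Parseval's identity reads $\int_{\mathbb T}|\hat x|^2d\mu=\|x\|_2^2$.

## III. A Reverse Young Inequality by Finite Differences

**Theorem 1.** *All $x\in\Sigma_s(G)$ and $y\in\Sigma_f(G)$ satisfy*

$$\alpha(s,f)\,\|x\|_2\|y\|_1\le\|x*y\|_2\le\|x\|_2\|y\|_1,$$

*and*

$$\alpha(s,f)\ \ge\ f^{-3/2}(sf)^{1-f}.\tag{2}$$

*Remark.* Every $G\ne\{0\}$ contains a copy of $\mathbb Z$, so $\alpha(s,f)$ is the optimal constant for each such group.

We first show that $\hat y$ can be small only on a small set.

**Lemma 1.** *Let $y\in\Sigma_f$ with $y(0)=1$, and let $0<\varepsilon\le1$. Then*

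$$E=\{\omega\in\mathbb T:\ |\hat y(\omega)|<\varepsilon^{f-1}\}\qquad\text{satisfies}\qquad\mu(E)\le(f-1)\varepsilon .$$

*Proof.* We use induction on $f$. If $y=\delta_0$, then $E$ is empty, which settles $f=1$. Otherwise let $b\neq0$ be a point of $\operatorname{supp}y$ of largest absolute value, and put $h=\varepsilon/(2|b|)$.

The real trigonometric polynomial $|\hat y|^2-\varepsilon^{2f-2}$ has degree at most $2|b|$, so it changes sign at most $4|b|$ times. Its mean is non-negative, so it is not negative almost everywhere. Hence $E$ is, up to finitely many points, a union of at most $2|b|$ arcs. Discarding the last piece of length at most $h$ from each arc shows that $E'=\{\omega\in E:\ \omega+h\in E\}$ satisfies

$$\mu(E)\le\mu(E')+2|b|h=\mu(E')+\varepsilon.\tag{3}$$

Now define

$$z(k)=\frac{e(kh)-e(bh)}{1-e(bh)}\,y(k),\qquad\text{so that}\qquad\hat z(\omega)=\frac{\hat y(\omega+h)-e(bh)\,\hat y(\omega)}{1-e(bh)}.$$

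The denominator has modulus $2\sin(\pi\varepsilon/2)\ge2\varepsilon$, and therefore $|\hat z|<\varepsilon^{f-2}$ on $E'$. Moreover $z(0)=1$ and $z(b)=0$, so $z\in\Sigma_{f-1}$. The induction hypothesis gives $\mu(E')\le(f-2)\varepsilon$, and (3) completes the proof. ∎

*Proof of Theorem 1.* The upper bound is the triangle inequality applied to $x*y=\sum_g y(g)\,x(\cdot-g)$. For the lower bound, let $x,y\ne0$ have supports $I,J$.

The subgroup generated by $I\cup J$ is finitely generated and torsion-free, hence isomorphic to some $\mathbb Z^d$. For a large integer $M$, the homomorphism

$$\mathbb Z^d\to\mathbb Z,\qquad g\mapsto g_1+g_2M+\dots+g_dM^{d-1}\tag{4}$$

is injective on the finite set $I+J$, and thus also on $I$ and $J$. Transporting $x$ and $y$ along it preserves the non-zero values of $x$, $y$ and $x*y$. So we may take $G=\mathbb Z$, and only (2) remains to be shown.

After scaling both sequences and translating $y$, we have $\|x\|_2=1$ and $y(0)=1=\|y\|_\infty$. Then $\|y\|_1\le f$, and $|\hat x|^2\le s$ by the Cauchy–Schwarz inequality. Take $E$ from Lemma 1 with $\varepsilon=1/(sf)$. Parseval's identity gives

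$$\|x*y\|_2^2\ \ge\ \varepsilon^{2f-2}\int_{\mathbb T\setminus E}|\hat x|^2d\mu\ \ge\ \varepsilon^{2f-2}\bigl(1-s\,\mu(E)\bigr)\ \ge\ \frac{\varepsilon^{2f-2}}{f}\ \ge\ \frac{(sf)^{2-2f}}{f^{3}}\,\|y\|_1^2 .\qquad∎$$

## IV. Compression and the Optimal Constant

Theorem 2 of [15] also expresses $\alpha(s,f)$ as a minimum in finite dimension. With $m=s+f-1$, the dimension supplied by [15, Theorem 1] is

$$n(s,f)=\begin{cases}\big\lfloor(m-\sqrt m)^{2(m-\sqrt m)}\big\rfloor,&m\ge5,\\[2pt] \lfloor2^{m-2}+1\rfloor,&m\le4.\end{cases}\tag{5}$$

We recover this without Grynkiewicz's theorem. A map $\phi:A\to\mathbb Z$ is a *Freiman isomorphism* onto its image if, for all $a,b,c,d\in A$,

$$a+b=c+d\iff\phi(a)+\phi(b)=\phi(c)+\phi(d).$$

**Theorem 2.** *Every $A\subset G$ with $m\ge2$ elements is Freiman isomorphic to a subset of $[n_m]$, where $n_m=\lfloor8^{m-2}/(m-1)\rfloor+1$.*

*Remark.* The proof is a variant of the standard rectification argument, which combines Dirichlet's principle with a model of least diameter, see [2, 8]. It is included to keep the paper self-contained. Zhang [16] has recently obtained the sharper diameter bound $2^{m-1}-1$.

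*Proof.* A map (4) that is injective on $A+A$ gives a Freiman isomorphic copy of $A$ in $\mathbb Z$. Choose a copy of least diameter $N$ and write it as $A=\{0,a_1,\dots,a_r,N\}\subset[N+1]$, where $r=m-2$. If $r=0$, then $N=1$. Suppose that $r\ge1$ and $N>8^r/(r+1)$.

Put $u_0=0$ and let

$$B=\{u\in\mathbb R^r:\ |u_i-u_j|<1/8\ \text{ for } 0\le i,j\le r\}.$$

The part of $B$ where $u_i$ is the least of $u_0,\dots,u_r$ is carried onto $[0,1/8)^r$ by the volume-preserving map $u\mapsto(u_j-u_i)_{j\ne i}$. So $B$ has volume $(r+1)8^{-r}>1/N$, and it embeds in $\mathbb T^r$. Two of the $N$ translates $B+\frac jN(a_1,\dots,a_r)$, $j\in[N]$, must therefore meet in $\mathbb T^r$.

Subtracting the two representations of a common point gives an integer $0<k<N$ and reals $\eta(a_1),\dots,\eta(a_r)$ with the following property. With $\eta(0)=\eta(N)=0$,

$$\phi(a):=\frac kN\,a-\eta(a)\in\mathbb Z\qquad\text{and}\qquad|\eta(a)-\eta(a')|<\frac14\qquad(a,a'\in A).$$

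Replacing $(k,\eta)$ by $(N-k,-\eta)$ if necessary, we may assume $k/N\ge1/2$.

The integer $\phi(a)+\phi(b)-\phi(c)-\phi(d)$ differs from $\frac kN(a+b-c-d)$ by less than $1/2$. Hence it vanishes exactly when $a+b=c+d$, and $\phi$ is a Freiman isomorphism. Its values are integers in $(-\frac14,k+\frac14)$, so its image has diameter at most $k<N$. This contradicts the choice of $N$. ∎

**Corollary 1.** *For every $n\ge n(s,f)$,*

$$\alpha^2(s,f)=\min_{\substack{x\in\Sigma_s^n,\ y\in\Sigma_f^n\\ \|x\|_2=\|y\|_1=1}}\|x*y\|_2^2=\min_{\substack{y\in\Sigma_f^n\\ \|y\|_1=1}}\rho_{\min}(s,S_y).\tag{6}$$

*Here $S_y$ is the $(2n-1)\times n$ matrix of $x\mapsto x*y$, and $\rho_{\min}(s,S_y)$ is the minimum of $\|S_yx\|_2^2$ over $x\in\Sigma_s^n$ with $\|x\|_2=1$.*

*Proof.* Translate $x$ and $y$ so that both supports contain $0$. Their union then lies in a set of $m=s+f-1$ elements. For $m\ge5$ we have $n_m\le n(s,f)$, see Appendix B, so Theorem 2 moves both supports into $[n]$. Two products $x(a)y(b)$ fall on the same site after this move exactly when they did before. Hence the norms of $x$, $y$ and $x*y$ are unchanged. For $m\le4$, such a move is written down in Appendix B.

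The infimum defining $\alpha(s,f)$ can thus be restricted to a compact subset of $\mathbb C^n\times\mathbb C^n$, where it is attained. The second equality holds by definition. ∎

*Remark.* In [15], problem (6) is also called NP hard, on the ground that it is bi-quadratic and that bi-quadratic optimization is NP hard in general. That observation applies here unchanged. It is not a reduction to this particular family of instances, and we make no hardness claim.

## V. Cancellations for Discrete Splines

In [15], strong cancellation is exhibited numerically for Gaussians. Discrete splines allow an exact calculation.

**Proposition 1.** *We have $\alpha(s,f)\le f^{1/2}(s/f)^{1-f}$. Hence, by (2), $\alpha(s,f)$ has exact order $s^{1-f}$ for fixed $f$.*

*Proof.* Let $L=\lceil s/f\rceil$ and let $u$ be the indicator function of $[L]$. Take the convolution powers $x=u^{*f}$ and $y=(\delta_0-\delta_1)^{*(f-1)}$. Then $y\in\Sigma_f$ and $\|y\|_1=2^{f-1}$. The support of $x$ has $f(L-1)+1\le\min\{s,fL\}$ points and $\|x\|_1=L^f$, so $\|x\|_2\ge L^f/\sqrt{fL}$.

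Since $u*(\delta_0-\delta_1)=\delta_0-\delta_L$, we have $x*y=u*(\delta_0-\delta_L)^{*(f-1)}$, and thus $\|x*y\|_2\le2^{f-1}\sqrt L$. It follows that $\alpha(s,f)\le\sqrt f\,L^{1-f}$. ∎

## Appendix

### A. Comparison of the Lower Bounds

Put $k=f^2-f+1$. For sequences supported in $[n]$, Theorem 3 of [15] gives the lower bound

$$\beta(s,f,n)=(sf/4)^{-f^2}(s/2)^f(4f)^{-3/2}n^{-k},$$

and Corollary 1 of [15] is the case $n=n(s,f)$. For $n=1$ the sequences are scalars, so let $n\ge2$. We have

$$\frac{\beta(s,f,n)}{f^{-3/2}(sf)^{1-f}}=\frac{(2s)^f}{32}\Big(\frac4{sfn}\Big)^{k}.$$

For $f=1$ this equals $1/(4n)$. For $f\ge2$ we have $4/(sfn)\le1$ and $k\ge f$, so it is at most $\frac1{32}(4/f)^f\le\frac18$. Thus (2) implies both bounds.

For $s=f\ge2$, Theorem 3 of [15] also lists the bound

$$(s/2)^{-(2s^2-s+1)}\,n^{-(s^2-s+1/2)}\ \le\ s^{-(s^2-s+1/2)}.$$

If $s\ge3$, this is smaller than the value $s^{-2s+1/2}$ in (2). If $s=2$, it is at most $2^{-5/2}$, whereas $\alpha(2,2)\ge1/2$. Indeed, list the entries from left to right as $x_0,x_1$ and $y_0,y_1$. Only $x_0y_1$ and $x_1y_0$ can share a site, so

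$$\|x*y\|_2^2\ge\|x\|_2^2\|y\|_2^2-2|x_0x_1y_0y_1|\ge\tfrac12\|x\|_2^2\|y\|_2^2\ge\tfrac14\|x\|_2^2\|y\|_1^2 .$$

### B. Comparison of the Dimensions

Let $m\ge5$ and $t=m-\sqrt m$, so that $\ln t>1$. At $m=5$ we have $t^{2t}>275$. The derivative of $2t\ln t$ with respect to $m$ is $2(1+\ln t)\big(1-\frac1{2\sqrt m}\big)>3>\ln8$. Hence

$$t^{2t}>275\cdot8^{m-5}\ge128\cdot8^{m-5}+1\ge n_m,$$

which gives $n_m\le n(s,f)$.

For $m=1,2,3,4$, formula (5) gives $n(s,f)=1,2,3,5$. If $\min\{s,f\}=1$, the norms do not depend on the positions of the entries, and $m\le n(s,f)$ sites suffice.

Otherwise $\min\{s,f\}=2$, and after translation one support lies in a set $\{0,d\}$ with $d\ne0$. Map $0,d$ to $0,1$. Split the other support into maximal progressions of difference $d$, and lay these out as runs of consecutive integers with one empty site between runs. Different runs contribute to disjoint sites of $x*y$, both before and after this move, so all norms are preserved. At most $2\max\{s,f\}-1$ sites are used, which is $3$ for $m=3$ and $5$ for $m=4$.

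These small cases need their own argument, because the second line of (5) is too small for a Freiman isomorphism of the union of the supports. For example, $\{0,1,4,6\}$ has ten pairwise sums, while $[5]$ has nine. Finally, Theorem 2 of [15] prints the first line of (5) for all $m$. For $m=4$ this gives $16$, which Corollary 1 covers. For $m\le3$ it degenerates and must be read as in (5).

## References

[1] S. Akhtari and J. D. Vaaler, "Lower bounds for Mahler measure that depend on the number of monomials," arXiv:1810.12413, 2018.

[2] Y. F. Bilu, V. F. Lev and I. Z. Ruzsa, "Rectification principles in additive number theory," *Discrete Comput. Geom.* 19 (1998), 343–353.

[3] H. J. Brascamp and E. H. Lieb, "Best constants in Young's inequality, its converse, and its generalization to more than three functions," *Adv. Math.* 20 (1976), 151–173.

[4] E. Dobrowolski, "A note on Lawton's theorem," *Canad. Math. Bull.* 60 (2017), 484–489.

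[5] E. Dobrowolski and C. Smyth, "Mahler measures of polynomials that are sums of a bounded number of monomials," *Int. J. Number Theory* 13 (2017), 1603–1610.

[6] O. Friedland, "A disk-growth Remez principle and a modular proof of the measurable Turán–Nazarov inequality," arXiv:2606.24823, 2026.

[7] O. Friedland and Y. Yomdin, "An observation on the Turán–Nazarov inequality," arXiv:1107.0039, 2011.

[8] B. Green and I. Z. Ruzsa, "Sets with small sumset and rectification," arXiv:math/0403338, 2004.

[9] D. J. Grynkiewicz, *Structural Additive Theory*, Springer, 2013.

[10] W. M. Lawton, "A problem of Boyd concerning geometric means of polynomials," *J. Number Theory* 16 (1983), 356–362.

[11] K. Mahler, "On the zeros of the derivative of a polynomial," *Proc. Roy. Soc. London Ser. A* 264 (1961), 145–154.

[12] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *Algebra i Analiz* 5 (1993), no. 4, 3–66.

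[13] P. Turán, *On a New Method of Analysis and its Applications*, Wiley, 1984.

[14] P. Walk and P. Jung, "A stability result for sparse convolutions," arXiv:1312.2222, 2013.

[15] P. Walk, P. Jung and G. E. Pfander, "On the stability of sparse convolutions," arXiv:1409.6874, 2014.

[16] E. Zhang, "Sharp order-preserving integer models for short additive equalities," arXiv:2609.08915, 2026.
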